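# Identifying Linear Causal Representations from General Environments: A Short Proof via Triangularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the recovery of a linear causal model from linear mixtures of its variables, observed in several environments. Jin and Syrgkanis (2023) proved that non-Gaussian noise and non-degenerate environments determine the causal graph exactly, and the latent variables up to *surrounded-node ambiguity* (SNA). We give a short proof of their theorem at full strength. Its only external input beyond elementary facts is the Darmois–Skitovich theorem, which the original proof also uses. In place of an induction on the graph, we observe that the change of basis between any two solutions is triangular. Its nonzero diagonal forces the two graphs to coincide, and its remaining entries give SNA. The same fact about triangular matrices aligns the noise variables across environments.

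## 1 Introduction

Many data sets record only indirect measurements of the quantities that drive a system. *Causal representation learning* (Schölkopf et al., 2021) aims to reconstruct these quantities together with their causal graph. The first theoretical question is *identifiability*: how different can two models be if they generate the same data?

One line of research answers this question when each environment intervenes on a single latent variable (Squires et al., 2023; Varıcı et al., 2023). A second allows *general environments*, in which all mechanisms may change at once. For linear models, the basic result of the second kind is Theorem 1 of Jin and Syrgkanis (2023), which identifies the model up to SNA. We know of two approaches to it:

- **Induction on the graph.** The original proof deletes a sink and re-establishes the hypotheses for the truncated models. It then restores the sink through three dimension comparisons. The latent variables are treated afterwards.
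- **Analysis of a recovery algorithm.** `LiNGCReL` (Jin and Syrgkanis, 2023) and `CREATOR` (Chen et al., 2026) build a topological order by successive projections, detect edges by changes of rank, and finally disentangle the variables.

Both approaches work through the graph node by node. We show that this is unnecessary for identifiability. Our contributions are as follows:

- We obtain the graph and the latent variables together, from one inclusion between supports. The argument needs no induction, projection or row elimination.
- We align the noise variables across environments by reading off the diagonal of one matrix identity. The noise distributions play no part in this step, so the same proof covers the weaker noise assumption of Chen et al. (2026).

Appendix A gives a detailed comparison and credits the ideas we borrow.

## 2 Preliminaries

Throughout, a causal graph $\mathcal G$ is a directed acyclic graph on $[d]=\{1,\dots,d\}$. The parents and children of node $i$ are $\mathrm{pa}_{\mathcal G}(i)$ and $\mathrm{ch}_{\mathcal G}(i)$, and $\overline{\mathrm{pa}}_{\mathcal G}(i)=\mathrm{pa}_{\mathcal G}(i)\cup\{i\}$.

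The $i$-th row of a matrix $M$ is $M_i$, and its pseudoinverse is $M^\dagger$. The support $\mathrm{supp}(u)$ of a vector is the set of indices of its nonzero entries. For $S\subseteq[d]$, let $\mathbb R^S$ be the space of row vectors of length $d$ supported in $S$. A square matrix is *monomial* if each row and each column has exactly one nonzero entry.

For any fixed ordering of $[d]$, the invertible lower triangular matrices are closed under products and inverses, and none of them has a zero on its diagonal. This elementary fact will answer our main question:

> *If two linear causal models explain the same environments, which entries of the change of basis between them can be nonzero?*

## 3 The surrounding set and the target of identification

We first recall the ambiguity that remains in this problem.

**Definition 1** (Varıcı et al., 2023). The surrounding set of node $j$ is
$$\mathrm{sur}_{\mathcal G}(j)=\{\ell\in\mathrm{pa}_{\mathcal G}(j):\ \mathrm{ch}_{\mathcal G}(j)\subseteq\mathrm{ch}_{\mathcal G}(\ell)\}.$$
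We put $\overline{\mathrm{sur}}_{\mathcal G}(j)=\mathrm{sur}_{\mathcal G}(j)\cup\{j\}$.

For example, in the chain $1\to2\to3$ the only nonempty surrounding set is $\mathrm{sur}_{\mathcal G}(3)=\{2\}$.

A model is a pair $(H,\mathcal G)$, where the *unmixing matrix* $H\in\mathbb R^{d\times n}$ has full row rank and sends an observation $x$ to the latent vector $z=Hx$.

**Definition 2** (Jin and Syrgkanis, 2023, Definition 4). We write $(H,\mathcal G)\sim_{\mathrm{sur}}(\hat H,\hat{\mathcal G})$ if the nodes of $\hat{\mathcal G}$, and with them the rows of $\hat H$, can be renumbered so that:

- $\hat{\mathcal G}=\mathcal G$;
- $\hat Hx=\psi(Hx)$ for all $x$, where $\psi$ is a diffeomorphism of $\mathbb R^d$ whose $j$-th component depends only on the coordinates in $\overline{\mathrm{sur}}_{\mathcal G}(j)$.

## 4 Identifiability from general environments

### 4.1 Problem setup

In environment $k\in[K]$, the model $(H,\mathcal G)$ generates observations by
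$$z=A_kz+\Omega_k^{1/2}\epsilon^{(k)},\qquad x=H^\dagger z. \tag{1}$$
Here $\Omega_k$ is diagonal with positive diagonal entries, and $(A_k)_{ij}=0$ unless $j\in\mathrm{pa}_{\mathcal G}(i)$. Setting $B_k=\Omega_k^{-1/2}(I-A_k)$, we have
$$\epsilon^{(k)}=B_kHx.$$
Each $B_k$ is invertible and is lower triangular in every topological order of $\mathcal G$. As in Jin and Syrgkanis (2023, Section 2), latent distributions have densities, and hence so do the noise vectors.

**Assumption 1.** For each $k$, the components of $\epsilon^{(k)}$ are independent, and no more than one of them is Gaussian.

**Assumption 2** (Node-level non-degeneracy). For each node $i$, the rows $(B_k)_i$, $k\in[K]$, span a space of dimension $|\mathrm{pa}_{\mathcal G}(i)|+1$.

These rows are supported in $\overline{\mathrm{pa}}_{\mathcal G}(i)$, so Assumption 2 says exactly that
$$\mathrm{span}\{(B_k)_i:k\in[K]\}=\mathbb R^{\overline{\mathrm{pa}}_{\mathcal G}(i)}. \tag{2}$$

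### 4.2 Identifiability guarantee

**Theorem 1.** *Let $(H,\mathcal G)$ and $(\hat H,\hat{\mathcal G})$ be models with $d$ latent variables and data generating processes of the form (1). Suppose that*

1. *in every environment, the two models generate the same distribution of $x$;*
2. *both satisfy Assumption 1;*
3. *both satisfy Assumption 2.*

*Then $(H,\mathcal G)\sim_{\mathrm{sur}}(\hat H,\hat{\mathcal G})$.*

The proof is in Appendix D, and it uses one standard lemma proved in Appendix C. The idea is to write $\hat H=TH$ and show that, with suitable node labels,
$$j\in\overline{\mathrm{pa}}_{\hat{\mathcal G}}(i)\quad\Longrightarrow\quad\mathrm{supp}(T_j)\subseteq\overline{\mathrm{pa}}_{\mathcal G}(i).$$
The case $j=i$ makes $T$ triangular, so $j\in\mathrm{supp}(T_j)$. The same implication then says that every edge of $\hat{\mathcal G}$ is an edge of $\mathcal G$.

**Remark 1.** Theorem 1 contains Theorem 1 of Jin and Syrgkanis (2023). Their statement has the same conclusion under four further hypotheses:

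- $K\ge d$;
- every edge has nonzero weight in every environment;
- the noise distribution does not depend on $k$;
- the noise components have pairwise different distributions.

That the last two can be dropped is due to Chen et al. (2026). The conclusion cannot be improved, because SNA is unavoidable (Jin and Syrgkanis, 2023, Theorem 3).

## 5 Conclusions

Once the independent components in each environment are known, identifiability up to SNA follows from two uses of one fact: an invertible triangular matrix has no zero on its diagonal. The first use matches the components across environments, and the second matches the edges across models.

Our argument compares two exact solutions and does not construct one. A quantitative version, with lower bounds on the diagonal entries, may be a useful route to finite-sample guarantees.

## Appendix A. Related works

**The original proof.** Jin and Syrgkanis (2023, Appendix H.1) begin with independent component analysis (ICA), and our Step 1 is their reduction. Most of their proof is the inductive graph identifiability lemma. After checking that non-degeneracy survives the deletion of a sink, they show that the deleted node is a sink in both graphs, that it has equally many parents in both, and that these parents agree. The last claim requires a row elimination in each environment.

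Only after this lemma do they use non-degeneracy to locate zeros in the change of basis. Our Step 3 makes that calculation *before* the graphs are known to agree. It then proves their equality as well, and the whole induction disappears.

**Constructive proofs.** The analysis of `LiNGCReL` (Jin and Syrgkanis, 2023, Appendix H.3) starts from the row spaces in (2), as we do. It then maintains a growing ancestral set, characterizes parents by drops in dimension under orthogonal projection, and intersects subspaces. It takes the alignment of the noise variables as given.

Chen et al. (2026) obtain the alignment from acyclicity, by repeatedly finding a root and regressing it out. Rank-based pruning and a disentanglement stage follow. (This describes the argument in their main text; we have not examined their appendix.) Our Step 2 also relies on acyclicity, but replaces the iteration by identity (4).

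**Permutations and sparsity patterns.** Step 2 adapts the observation of Shimizu et al. (2006) that every nontrivial row permutation of a triangular matrix puts a zero on the diagonal. We apply it to a quotient of two environments, in which the unknown mixing cancels. In algebraic terms, this is the uniqueness of the permutation in the Bruhat decomposition.

Step 3 is related to the mechanism sparsity arguments of Lachapelle et al. (2022) and Lachapelle and Lacoste-Julien (2022). In a different model, they combine a spanning condition with the nonzero entries of an invertible matrix to embed one sparsity pattern in another. Jin and Syrgkanis also use a nonvanishing diagonal derivative inside the induction for their nonparametric result on single-node interventions.

**Other identifiability results.** Lemma 1 below is the classical identifiability of ICA (Comon, 1994). Theis (2004) gives a derivation that avoids the Darmois–Skitovich theorem. Ng et al. (2025) reach SNA from general environments under nonparametric mixing, but their assumptions concern nonlinear mechanisms and do not cover Theorem 1.

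## Appendix B. An illustrating example for the alignment step

The original proof matches noise components across environments by their distributions. Since ICA leaves signs and scales free, this requires slightly more than distinct distributions.

**Example 1.** Let $\epsilon_1$ and $-\epsilon_2$ be independent, each with density $te^{-t}$ on $t>0$. Then $\epsilon_1$ and $\epsilon_2$ are non-Gaussian and have different distributions. Nevertheless $(-\epsilon_2,-\epsilon_1)$ has the same distribution as $(\epsilon_1,\epsilon_2)$, so the distributions alone do not determine the matching.

The alignment in Step 2 below uses only acyclicity, so such cases need no separate treatment.

## Appendix C. Auxiliary results

**Theorem 2** (Darmois, 1953; Skitovich, 1953). *Let $\epsilon_1,\dots,\epsilon_d$ be independent, non-constant real random variables, and let $a,b\in\mathbb R^d$. If $\sum_j a_j\epsilon_j$ and $\sum_j b_j\epsilon_j$ are independent, then $\epsilon_j$ is Gaussian for every $j$ with $a_jb_j\neq0$.*

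**Lemma 1.** *Let $\epsilon\in\mathbb R^d$ have independent, non-constant components, at most one of them Gaussian. If $Q$ is invertible and $Q\epsilon$ has independent components, then $Q$ is monomial.*

*Proof.* Let $a$ and $b$ be two different rows of $Q$. By Theorem 2, $a_jb_j=0$ whenever $\epsilon_j$ is non-Gaussian.

Suppose that $\epsilon_g$ is Gaussian, with variance $\tau>0$, and let $\varphi_j$ be the characteristic function of $\epsilon_j$. Independence of $a\epsilon$ and $b\epsilon$ gives
$$\prod_j\varphi_j(ta_j+tb_j)=\prod_j\varphi_j(ta_j)\,\varphi_j(tb_j).$$
For $j\ne g$, the $j$-th factors on the two sides are equal because $a_jb_j=0$, and they are nonzero for small $t$. Cancelling them leaves $\exp(-\tau a_gb_gt^2)=1$, so $a_gb_g=0$ too.

Thus the $d$ rows of $Q$ have pairwise disjoint, nonempty supports in $[d]$. Hence $Q$ is monomial. ∎

## Appendix D. Proof of Theorem 1

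Hats denote the quantities of the second model. Number the nodes of $\mathcal G$ in topological order, so that every $B_k$ is lower triangular.

**Step 1. Reduce to a matrix identity.** Since $z$ has a density, the support of the distribution of $x=H^\dagger z$ spans the column space of $H^\dagger$, which is the row space of $H$. The same holds for $\hat H$. The two row spaces therefore agree, and $\hat H=TH$ for an invertible $d\times d$ matrix $T$.

Put $Q_k=\hat B_kTB_k^{-1}$. In environment $k$, the vector $Q_k\epsilon^{(k)}=\hat B_k\hat Hx$ has the distribution of $\hat\epsilon^{(k)}$, so its components are independent. By Lemma 1,
$$\hat B_kT=Q_kB_k\quad\text{with }Q_k\text{ monomial},\qquad k\in[K]. \tag{3}$$
Renumbering the nodes of $\hat{\mathcal G}$ by a permutation matrix $P$ replaces $(\hat B_k,T,Q_k)$ by $(P\hat B_kP^\top,PT,PQ_k)$. Choose the numbering that makes $Q_1$ diagonal.

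**Step 2. Show that every $Q_k$ is diagonal.** Eliminating $T$ from (3) gives
$$\hat B_k\hat B_1^{-1}Q_1=Q_k\,B_kB_1^{-1}. \tag{4}$$
The three factors on the left are invertible and lower triangular in a topological order of $\hat{\mathcal G}$. So their product has no zero on its diagonal.

Let $\sigma(i)$ be the position of the nonzero entry in row $i$ of $Q_k$. The $(i,i)$ entry on the right of (4) is
$$(Q_k)_{i,\sigma(i)}\,(B_kB_1^{-1})_{\sigma(i),i}.$$
This is nonzero and $B_kB_1^{-1}$ is lower triangular, so $\sigma(i)\ge i$ for every $i$. Since $\sigma$ is a permutation, it is the identity.

**Step 3. Read off the graph and the latent variables.** Row $i$ of (3) now says that $(\hat B_k)_iT$ is a nonzero multiple of $(B_k)_i$. Taking spans over $k$ and using (2) for both models, we get
$$\mathbb R^{\overline{\mathrm{pa}}_{\hat{\mathcal G}}(i)}\,T=\mathbb R^{\overline{\mathrm{pa}}_{\mathcal G}(i)}. \tag{5}$$
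The $j$-th unit row vector is sent by $T$ to $T_j$. Hence
$$j\in\overline{\mathrm{pa}}_{\hat{\mathcal G}}(i)\quad\Longrightarrow\quad\mathrm{supp}(T_j)\subseteq\overline{\mathrm{pa}}_{\mathcal G}(i). \tag{6}$$

*The graph.* Taking $j=i$ in (6) shows that $T$ is lower triangular. As $T$ is invertible, $j\in\mathrm{supp}(T_j)$ for every $j$. So (6) gives $\overline{\mathrm{pa}}_{\hat{\mathcal G}}(i)\subseteq\overline{\mathrm{pa}}_{\mathcal G}(i)$. By (5) these sets have the same size, and therefore $\hat{\mathcal G}=\mathcal G$.

*The latent variables.* Suppose that $T_{j\ell}\ne0$ with $\ell\neq j$. Taking $i=j$ in (6) gives $\ell\in\mathrm{pa}_{\mathcal G}(j)$. Taking $i$ to be any child of $j$ gives $\ell\in\overline{\mathrm{pa}}_{\mathcal G}(i)$, and since $\ell<j<i$, node $i$ is a child of $\ell$. Thus $\ell\in\mathrm{sur}_{\mathcal G}(j)$.

Definition 2 therefore holds with $\psi(z)=Tz$. ∎
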